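# Optimal Drop Rates of Symmetrized Load Balancing in Critically Loaded Sparse Queueing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Load balancing on sparse networks becomes easier to learn when each scheduler only decides whether to keep a job or pass it to a uniformly random neighbour. This raises two questions: how few jobs can be dropped with such symmetrized actions, and what does a scheduler gain from seeing more than its own queue? We answer both for exponential queues at critical load, with a large buffer size $B$ and a network that is large in terms of $B$. The optimal long-run drop rate is $\Theta(B^{-2})$ on the cycle and $e^{-\Theta(B)}$ on cube-connected cycles. It is $e^{-\Theta(\sqrt B)}$ on the two-dimensional torus, on the finite Bethe tree and, with high probability, on the configuration model with degrees two and three. The lower bounds hold for every non-anticipating symmetrized policy, including centralized policies with no delay. One rule attains all five orders, even with synchronization delays up to a small multiple of $B$: offload with probability equal to the filled fraction of your own buffer. For general bounded-degree graphs we give upper and lower bounds in terms of effective resistance.

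## 1 Introduction

Schedulers in large distributed systems often reach only a few queues and observe them only periodically. Tahir, Cui and Koeppl [1] model this by a bounded-degree graph with one scheduler and one finite queue at each vertex. To make learning tractable, they *symmetrize* the actions: a job either stays at its own queue or goes to a uniformly random neighbour. They learn the offloading probability as a function of the scheduler's own queue length and test it on five topologies.

Their guarantee carries the ranking of finitely many policies from a limiting graph to large finite graphs. It does not say what the best symmetrized policy achieves. Symmetrized offloading is blind, since a scheduler cannot avoid a full neighbour, so one might expect coordination across the network to help substantially.

We study this at critical load, where the arrival and service rates are equal. This is the load in the large-buffer experiment of [1]. Below it, even isolated queues drop exponentially few jobs as $B$ grows. Above it, every policy drops a fixed fraction. At critical load, isolated queues drop a fraction $1/(B+1)$. We show that the possible improvement depends strongly on the topology. On all five topologies, however, global information is worth at most a constant factor in buffer size.

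**Related work.** Local weak limits of interacting processes were developed in [2] and are used for mean field control in [1, 3]. They need not determine optimal values [4]. Gast [5] studies two-choice queues on graphs by pair approximation. Transferring jobs to a random node without probing goes back to Eager, Lazowska and Zahorjan [6], for fully connected systems. The mean drift of our rule is the diffusion scheme of Cybenko [7].

The closest precedent we know is the work of Kanoria, Montanari, Tse and Zhang [8] on energy storage in one- and two-dimensional grids. They compare network-wide linear controllers with lower bounds for all schemes. Their bounds match up to logarithmic factors in the exponent, in some cases subject to a conjecture. Like them, we use an auxiliary linear system without walls. Their constraint bounds each edge flow, whereas symmetrization bounds the *potential* that generates the flow, and the resulting orders differ. Dimension-dependent limits for linear local feedback appear in [9].

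Effective resistance governs the load gap in dynamic averaging [10, 11] and in a linearized two-choice rule [12]. For two-choice allocation on the cycle, monotone local rules have polynomial gaps [12] while global rules have polylogarithmic gaps [13, 14]. A lower bound for local rules therefore need not extend to centralized ones.

Our three orders are suggested by the Gaussian free field between two walls at distance $\ell$. Its mass behaves like $\ell^{-2}$, $e^{-c\ell}$ and $e^{-c\ell^2}$ in dimensions one, two and higher [15], and here $\ell=\sqrt B$. This analogy is not used in the proofs. Our multiscale lower bound borrows the Riesz product from Halász's method in discrepancy theory [16].

**Contributions.** For symmetrized actions at critical load, (i) we bound the optimal drop rate on every bounded-degree graph through effective resistances; (ii) we determine its order on all five topologies of [1], with the last four up to constants in the exponent, including the Bethe tree that the theory in [1] leaves out; (iii) we show that an explicit own-queue rule attains these orders under delay; and (iv) we give a multiscale argument that bounds all non-anticipating policies on the torus and the tree, with no logarithmic loss in the exponent.

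## 2 Queueing System

### 2.1 Finite Queueing System

Let $G$ be a simple graph on $N$ vertices with degrees $1\le d_i\le d$. Write $D=\operatorname{diag}(d_i)$ and $(Lu)_i=\sum_{j\sim i}(u_i-u_j)$. Agent $i$ owns a queue of length $z_i\in\{0,\dots,B\}$, initially empty. Jobs reach each agent as a Poisson process of rate $1$. Server $i$ has a Poisson clock $S_i$ of rate $1$, and each ring removes a job if there is one. All these Poisson processes are independent.

*Symmetrized actions.* Under action $a_i\in[0,1]$, agent $i$ sends each new job to a uniformly random neighbour with probability $a_i$ and keeps it otherwise. The choice is made using an independent uniform mark carried by the job. This is the per-job randomization used in the experiments of [1]. A job sent to a full queue is dropped. With $u=D^{-1}a\in[0,1]^N$, jobs are sent to queue $i$ at rate
$$1-a_i+\sum_{j\sim i}a_j/d_j=1-(Lu)_i\le d+1 .$$

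Let $U_i$ count the drops at queue $i$, and let $I_i$ count the rings that find it empty. Let $M^A_i$ and $M^S_i$ be the compensated counts of jobs sent to queue $i$ and of rings of $S_i$. Then
$$dz=-Lu\,dt+dM^A-dM^S+dI-dU. \tag{1}$$

*Policies.* A *symmetrized policy* $\pi$ chooses $a(t)$ predictably from the entire past of the network and an independent random seed. It may know $G$ and change its actions at any time. Define
$$\delta(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_i\mathbb E\,U_i(T),\qquad \delta^*=\inf_\pi\delta(\pi).$$
Summing (1) over the vertices gives $0\le\sum_i\mathbb E[I_i(T)-U_i(T)]\le NB$. Hence $\delta(\pi)$ is also the long-run rate of idle rings per queue.

### 2.2 Load Balancing Algorithms

The symmetrized policies include the learned policies MF-R and NA-PS of [1] and the baselines OWN and RND. Join-the-shortest-queue selects a particular neighbour, so our lower bounds do not cover it. OWN never offloads and has drop rate $1/(B+1)$. The same holds for RND on regular graphs.

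We analyze the following rule.

- **Linear offloading (LIN).** At each time $n\Delta$, agent $i$ sets $a_i=z_i(n\Delta)/B$ and keeps this action until time $(n+1)\Delta$.

Whenever LIN appears, we assume that the synchronization delay satisfies
$$1\le\Delta\le \frac{B}{16d(d+2)} . \tag{2}$$

### 2.3 Optimality Guarantees

For $0<\varepsilon\le1$, put
$$g_\varepsilon(i)=(L+\varepsilon D)^{-1}(i,i),\qquad \bar g_\varepsilon=\frac1N\sum_i g_\varepsilon(i).$$
Give each edge unit conductance, and join each vertex $j$ to a ground vertex with conductance $\varepsilon d_j$. Then $g_\varepsilon(i)$ is the effective resistance from $i$ to the ground. By Thomson's principle, it is at most the energy of any unit flow from $i$ to the ground [17].

**Theorem 2.1.** *In the critically loaded system, under (2), the following hold with constants $c,C>0$ depending only on $d$.*

*(i) For every $\varepsilon\in(0,1]$,*
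$$\frac{\varepsilon(\bar g_\varepsilon-2B)}{2B+2}\le\delta^*\le\delta(\mathrm{LIN})\le C\varepsilon+\frac CN\sum_i e^{-cB/g_\varepsilon(i)} .$$

*(ii) Let $0<\beta\le1$. Suppose $g_\varepsilon(i)\le A\varepsilon^{-\beta}$ for all $i$ and all $\varepsilon\in[B^{-1/\beta},1]$. Then $\delta(\mathrm{LIN})\le C'B^{-1/\beta}$, where $C'$ depends only on $d$, $A$ and $\beta$.*

*(iii) Always $\delta^*\ge e^{-CB}$. If $G$ is connected and $N\ge B$, then $\delta(\mathrm{LIN})\le CB^{-2}$.*

Thus LIN improves the drop rate from order $1/B$ to at most order $1/B^2$ on every large connected graph of bounded degree. All proofs are in the Appendix.

## 3 Topologies and Results

### 3.1 Topologies

We use the five families of [1].

- **CYC-1D** is the cycle.
- **TORUS** is the square two-dimensional torus.
- **BETHE** is a ball around a vertex of the 3-regular tree.
- **CM** is the configuration model with independent degrees uniform on $\{2,3\}$, conditioned on an even degree sum and on being simple.
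- **CCC** is the cube-connected cycle graph.

### 3.2 Performance in Large Systems

**Theorem 3.1.** *There are absolute constants $c,C,B_0>0$ with the following property. At critical load, let $B\ge B_0$ and $1\le\Delta\le B/384$, and let $N$ be sufficiently large in terms of $B$. Then the optimum $\delta^*$ over symmetrized policies and the drop rate of LIN satisfy:*

| Topology | $\delta^*\ge$ | $\delta(\mathrm{LIN})\le$ |
|---|---|---|
| CYC-1D | $cB^{-2}$ | $CB^{-2}$ |
| TORUS, BETHE, CM | $e^{-C\sqrt B}$ | $e^{-c\sqrt B}$ |
| CCC | $e^{-CB}$ | $e^{-cB}$ |

*For CM, the bounds hold with probability tending to one over the graph as $N\to\infty$.*

A small target drop rate $\delta$ therefore requires buffers of order $\delta^{-1/2}$, $\log^2(1/\delta)$ and $\log(1/\delta)$ in the three rows. The cycle and CCC show that both bounds in Theorem 2.1(iii) are attained.

**Corollary 3.2.** *There is an absolute integer $M$ such that, in the setting of Theorem 3.1, LIN with buffer size $MB$ has a drop rate no larger than that of any symmetrized policy with buffer size $B$.*

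*Role of the topology.* Degree does not predict the order, since CCC has degree three and outperforms the torus, which has degree four. The middle row has two different causes. In CM, the obstruction is the presence of rare paths of about $\sqrt B$ vertices of degree two. In TORUS and BETHE, each of many spatial scales forces a fluctuation of order $B^{-1/2}$ in the bounded quantity $z/B+u$. Lemma A.2 shows that these fluctuations add up along a suitable nested sequence of regions, whatever the policy does. Only $O(\sqrt B)$ scales can therefore be balanced.

## 4 Conclusion

We have determined the order of the optimal drop rate for symmetrized load balancing at critical load on five sparse topologies. On each of them, a linear function of the agent's own queue length is optimal up to a constant factor in buffer size.

The results concern long-run averages with a constant arrival rate. The constants are not optimized, and the theorems make no numerical prediction for the buffer sizes $5$ to $20$ used in [1]. It remains open whether Corollary 3.2 holds on every bounded-degree graph, and how the orders change under modulated arrivals.

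## Appendix A: Proofs

Constants $c,C$ may change from line to line. The matrix $\mathsf G=(L+\varepsilon D)^{-1}$ is positive definite and has nonnegative entries. Since $\varepsilon\mathsf G D\mathbf 1=\mathbf 1$, its row sums are at most $1/\varepsilon$. Also $\mathsf G(i,i)\ge1/(L+\varepsilon D)(i,i)$. Hence $1/(2d)\le g_\varepsilon(i)\le1/\varepsilon$.

### A.1 Upper bounds in Theorem 2.1

**A damped linear system.** Put
$$\bar z_i(n)=\frac{z_i(n\Delta)}{d_i}-\frac B{2d},\qquad Q=\mathrm{Id}-\frac\Delta B D^{-1}L .$$
Then $|\bar z_i|\le B$, and $Q$ is a stochastic matrix reversible with respect to $(d_i)$. By Jensen's inequality, every convex $\Phi$ satisfies
$$\sum_i d_i\Phi\big((Qw)_i,(Qv)_i\big)\le\sum_i d_i\Phi(w_i,v_i). \tag{3}$$

Let $\xi(n)$, $\hat r(n)$ and $r(n)$ be the increments of $M^A-M^S$, $I-U$ and $I+U$ over the epoch $(n\Delta,(n+1)\Delta]$. Under LIN, (1) reads
$$\bar z(n+1)=Q\bar z(n)+D^{-1}\big(\xi(n)+\hat r(n)\big).$$
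Given $\varepsilon$, define $m$ by $1-m=(1+\varepsilon\Delta/B)^{-1}$, so that $m\le\varepsilon\Delta/B$. Set $h(0)=0$ and
$$h(n+1)=(1-m)Qh(n)+D^{-1}\xi(n).$$

For fixed $i$ and $n$, the variable $h_i(n)$ is the terminal value of a martingale with jumps of size at most $1$. Its predictable quadratic variation is at most
$$(d+2)\Delta\sum_{s\ge0}(1-m)^{2s}\sum_j\frac{Q^s(i,j)^2}{d_j}\le\frac{(d+2)\Delta}{d_i}\big(\mathrm{Id}-(1-m)Q\big)^{-1}(i,i)\le2(d+2)Bg_\varepsilon(i).$$
Here we used $\sum_jQ^s(i,j)^2/d_j=Q^{2s}(i,i)/d_i$ and
$$\mathrm{Id}-(1-m)Q=(1-m)(\Delta/B)D^{-1}(L+\varepsilon D).$$

A martingale started at zero, with jumps of size at most $1$ and predictable variation at most $V$, exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2V+2s)}$ [18]. With $b=B/(8d)$, this gives, for every $q\ge1$,
$$\mathbb P(|h_i(n)|>b)\le2e^{-cB/g_\varepsilon(i)},\qquad \|h_i(n)\|_{L^q}\le C_q\sqrt{Bg_\varepsilon(i)} . \tag{4}$$

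**Drops and idle rings reduce the distance to $h$.** Call $(i,n)$ *calm* if the jobs sent to queue $i$ and the rings of $S_i$ in epoch $n$ number at most $b$ in total. This total is dominated by a Poisson variable of mean $(d+2)\Delta\le b/2$, by (2). So $(i,n)$ fails to be calm with probability at most $e^{-cB}$. The same domination, $\Delta\ge1$ and Cauchy–Schwarz give, for any event $E$,
$$\mathbb E[r_i(n)\mathbf 1_E]\le C\Delta\,\mathbb P(E)^{1/2}. \tag{5}$$

For a threshold $b'\le b$, call $(i,n)$ *good* if it is calm and $|h_i(n+1)|\le b'$, and *bad* otherwise. Put $w=\bar z-h$ and $\tilde w(n)=Q(w(n)+mh(n))$. Then
$$w_i(n+1)=\tilde w_i(n)+\hat r_i(n)/d_i .$$

A calm epoch with a drop has no idle ring and ends with $\bar z_i\ge3b$. A calm epoch with an idle ring has no drop and ends with $\bar z_i\le-3b$. So in a good epoch with $r_i(n)>0$, the numbers $w_i(n+1)$ and $\hat r_i(n)$ have opposite signs, and $|\hat r_i(n)|=r_i(n)$. Using the triangle inequality in bad epochs, we obtain
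$$d_i|\tilde w_i(n)|\ge d_i|w_i(n+1)|+r_i(n)\big(1-2\cdot\mathbf 1_{\mathrm{bad}}\big). \tag{6}$$

Write $[Y]=(N\Delta n_*)^{-1}\sum_{n<n_*}\sum_i\mathbb E\,Y_i(n)$, and let $n_*\to\infty$. Then $\limsup[r]=2\delta(\mathrm{LIN})$. By (3),
$$\sum_i d_i|\tilde w_i(n)|\le\sum_i d_i\big(|w_i(n)|+m|h_i(n)|\big).$$
Combining this with (6), telescoping over $n$ and using (4) gives
$$[r]\le2[r\mathbf 1_{\mathrm{bad}}]+\frac{C\varepsilon}N\sum_i\sqrt{g_\varepsilon(i)/B}+o(1). \tag{7}$$

**Part (i).** Take $b'=b$. By (4), (5) and $g_\varepsilon\ge1/(2d)$, the first term of (7) is at most $CN^{-1}\sum_ie^{-cB/g_\varepsilon(i)}$. In the second term, $\varepsilon\sqrt{g_\varepsilon(i)/B}\le\varepsilon$ if $g_\varepsilon(i)\le B$. Otherwise this quantity is at most $\varepsilon g_\varepsilon(i)\le1\le e^{1-B/g_\varepsilon(i)}$. This proves the upper bound.

**Part (ii).** Constants may now depend on $A$ and $\beta$. We control the bad epochs of each linear system by a more strongly damped one.

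Let $\varepsilon_j=2^jB^{-1/\beta}$ for $0\le j\le J$, where $J$ is maximal with $\varepsilon_J\le1$. Define $m_j$, $h^j$, $w^j$, $\tilde w^j$ and $\mathrm{bad}_j$ using $\varepsilon_j$ and the threshold $b_j=2^{-\beta j/4}b$. Put $p_j=[r\mathbf 1_{\mathrm{bad}_j}]$ and $q=16/\beta$. By (4),
$$\|h^j_i(n)\|_{L^q}\le CB2^{-\beta j/2}.$$
Markov's inequality and $2^J\le B^{1/\beta}$ give $\mathbb P(\mathrm{bad}_J)\le C2^{-4J}$. Hence $p_J\le C2^{-2J}$ by (5).

Fix $1\le j\le J$ and set
$$v=h^{j-1}-h^j,\qquad \kappa=\frac{2B}{b_{j-1}-b_j}\le C2^{\beta j/4},\qquad \Phi(w,v)=\big(|w|+\kappa|v|-2B\big)_+ .$$
The function $\Phi$ is convex, and it is nondecreasing and 1-Lipschitz in $|w|$. If $(i,n)$ is bad at level $j-1$ and good at level $j$, then $\kappa|v_i(n+1)|\ge2B$, so $\Phi(\cdot,v_i(n+1))$ has slope exactly one in $|w|$. Therefore (6) yields
$$d_i\Phi\big(\tilde w^j_i(n),v_i(n+1)\big)\ge d_i\Phi\big(w^j_i(n+1),v_i(n+1)\big)+r_i(n)\big(\mathbf 1_{\mathrm{bad}_{j-1}}-2\cdot\mathbf 1_{\mathrm{bad}_j}\big). \tag{8}$$

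The pair $(\tilde w^j(n),v(n+1))$ is obtained by applying $Q$ to the time-$n$ vectors
$$w'=\bar z-(1-m_j)h^j,\qquad v'=(1-m_{j-1})h^{j-1}-(1-m_j)h^j .$$
Let $Y_i=(1+\kappa)(|h_i^{j-1}|+|h_i^j|)/B$, so that $\mathbb E\,Y_i^q\le C2^{-4j}$. The value $\Phi(w'_i,v'_i)$ vanishes unless $Y_i>1$, and it exceeds $\Phi(w^j_i,v_i)$ by at most $m_jBY_i$. Thus
$$\Phi(w'_i,v'_i)\le\Phi(w^j_i,v_i)+m_jBY_i^q .$$

Sum (8) over $i$, apply (3) and telescope. This gives
$$p_{j-1}\le2p_j+C\varepsilon_02^{-3j}+o(1).$$
Iterating, and using $2^{-J}<2\varepsilon_0$, we get $p_0\le2^Jp_J+C\varepsilon_0+o(1)\le C\varepsilon_0+o(1)$. Since $g_{\varepsilon_0}\le AB$, inequality (7) now gives $\delta(\mathrm{LIN})\le C\varepsilon_0$.

**Upper bound in part (iii).** For $B^{-2}\le\varepsilon\le1$, choose a subtree with $n=\lceil\varepsilon^{-1/2}\rceil\le N$ vertices containing $i$. Send flow $1/n$ from $i$ along the subtree to each of its vertices, and from there to the ground. The energy is at most $n-1+1/(\varepsilon n)\le2\varepsilon^{-1/2}$. Apply (ii) with $\beta=1/2$. ∎

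### A.2 Lower bounds in Theorem 2.1

**Part (i).** Consider the bounded process $\langle z,\mathsf Gz\rangle$. A jump of $z_i$ by $\pm1$ changes it by $\pm2(\mathsf Gz)_i+g_\varepsilon(i)$. If no jumps were blocked, its drift would be at least
$$N\bar g_\varepsilon-2\langle L\mathsf Gz,u\rangle\ge N(\bar g_\varepsilon-2B),$$
because $L\mathsf Gz=z-\varepsilon D\mathsf Gz\le z$. A drop suppresses an increment of at most $(2B+1)/\varepsilon$. An idle ring suppresses one of at most $1/\varepsilon$. The long-run average drift is zero, so $(2B+2)\delta(\pi)/\varepsilon\ge\bar g_\varepsilon-2B$.

For part (iii), and later for CYC-1D and CM, we use an exponential test function.

**Lemma A.1.** *Let $\varphi\ge0$ be a vector with $\gamma:=\frac12\|\varphi\|_2^2-\|L\varphi\|_1>0$. Every symmetrized policy satisfies*
$$\sum_i(e^{\varphi_i}-1)\,\mathbb E\,I_i(T)\ge T\gamma e^{-B\|\varphi\|_1}-1 .$$

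*Proof.* Let $\Psi=e^{-\langle\varphi,z\rangle}\in[e^{-B\|\varphi\|_1},1]$. For $s\ge0$ we have $e^{-s}-1\ge-s$ and $e^s-1\ge s+s^2/2$. Blocked arrivals only increase the drift of $\Psi$. This drift is therefore at least
$$\Psi\Big(\langle\varphi,Lu\rangle+\tfrac12\|\varphi\|_2^2-\sum_i(e^{\varphi_i}-1)\mathbf 1_{\{z_i=0\}}\Big).$$
Use $\langle\varphi,Lu\rangle\ge-\|L\varphi\|_1$, integrate over $[0,T]$ and take expectations. ∎

Taking $\varphi=6d\,\mathbf 1_{\{i\}}$ gives $\gamma\ge6d^2$. Every queue therefore has idle rate at least $ce^{-6dB}$. This completes the proof of Theorem 2.1. ∎

### A.3 A multiscale lower bound

A *ladder* with $K$ levels consists of finite label sets $X_0,\dots,X_K$, times $\tau_0,\dots,\tau_K>0$, and the following data. Each $x\in X_k$ has a vector $\rho_x\ge0$ of total mass at most one. We write
$$\nu_x(s)=\tau_k^{-1}e^{-s/\tau_k}\mathbf 1_{\{s\ge0\}}\,\rho_x .$$
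For $k<K$, each $x\in X_k$ also has:

- a function $\varphi_x(s)=e^{-sL/B}\varphi_x(0)$, $s\ge0$, that decays exponentially;
- two probability laws $p_x^+$ and $p_x^-$ on $X_{k+1}\times[0,\infty)$;
- disjoint vertex sets $V_x$ and $V_x'$, a bijection $i\mapsto i'$ from $V_x$ to $V'_x$, and a time $T_x>0$.

We require four properties, with constants $c_0,\Gamma>0$.

- **(L1)** For $s\ge0$, $\ \nu_x(s)\pm L\varphi_x(s)\ge\int\nu_{\tilde x}(s-t)\,p_x^\pm(d\tilde x,dt)$ coordinatewise.
- **(L2)** If $x\in X_j$ and $\tilde x\in X_k$ with $j<k<K$, then $V_{\tilde x}\cup V'_{\tilde x}$ lies in $V_x$, lies in $V'_x$, or misses both.
- **(L3)** $|V_x|T_x\ge c_0B$, and $\varphi_x(s,i)-\varphi_x(s,i')\ge c_0(B|V_x|T_x)^{-1/2}$ for $i\in V_x$ and $0\le s\le T_x$.
- **(L4)** Let $x_0$ be uniform on $X_0$, and draw $x_{k+1}$ from the label marginal of $(p^+_{x_k}+p^-_{x_k})/2$. Then $\mathbb E\int_0^\infty|\varphi_{x_k}(s,i)|\,ds\le\Gamma/N$ for all $i$ and all $k<K$.

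**Lemma A.2.** *Suppose $B$ is sufficiently large in terms of $c_0$, and $G$ has a ladder with $K=\lceil12\sqrt B/c_0\rceil$ levels. Then $\delta^*\ge2^{-K-1}/\Gamma$.*

*Proof.* Fix a symmetrized policy $\pi$ and let $y=z/B+u\in[0,2]^N$.

Independently of the network, draw a random path as follows. Take $x_0$ uniform on $X_0$ and, independently, $t_0$ uniform on $[0,T]$. At level $k$, draw a fair sign $\sigma_k$, and then draw $(x_{k+1},t_{k+1}-t_k)$ from $p_{x_k}^{\sigma_k}$. Define
$$Y_k=\int_0^\infty\langle\nu_{x_k}(s),y(t_k+s)\rangle\,ds\in[0,2],\qquad Z_k=\int_0^\infty\langle L\varphi_{x_k}(s),y(t_k+s)\rangle\,ds .$$

Let $\theta_k\in\{-1,0,1\}$ be the sign of the number of clock rings in $V_{x_k}$ minus the number in $V'_{x_k}$, both counted in the window $(t_k,t_k+T_{x_k}]$. Form the Riesz product
$$\Pi_k=\prod_{j<k}(1+\sigma_j\theta_j).$$
It satisfies $0\le\Pi_k\le2^k$ and $\mathbb E\,\Pi_k=1$.

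Condition on the network, on the path up to $(x_k,t_k)$ and on $\sigma_k$. By (L1) and $y\ge0$, the conditional mean of $Y_{k+1}$ is at most $Y_k+\sigma_kZ_k$. Averaging over $\sigma_k$ gives
$$\mathbb E[\Pi_{k+1}Y_{k+1}]\le\mathbb E[\Pi_kY_k]+\mathbb E[\Pi_k\theta_kZ_k].$$
Since $Y_0\le2$ and $Y_K\ge0$,
$$0\le2+\sum_{k<K}\mathbb E[\Pi_k\theta_kZ_k]. \tag{9}$$

Because $\partial_s\varphi_x=-L\varphi_x/B$, integration by parts in (1) gives
$$Z_k=\langle\varphi_{x_k}(0),z(t_k)\rangle+\int_{t_k}^\infty\big\langle\varphi_{x_k}(s-t_k),\,dM^A-dM^S+dI-dU\big\rangle. \tag{10}$$
We estimate the contribution of each term to (9). For the first three, fix the path, including its signs, and write $x=x_k$.

*Arrivals.* The variable $\Pi_k\theta_k$ is a bounded function of the service clocks. The marked job arrivals are independent of these clocks, so $M^A$ remains a martingale when all the clocks are revealed at time zero. This term contributes zero.

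*Initial state.* Let $\mathcal H$ record all the randomness of the network with one exception: for each ring of a pair $\{i,i'\}$, $i\in V_x$, during the window, it omits which of the two clocks rang. The number $n$ of these rings is $\mathcal H$-measurable and Poisson with mean $2|V_x|T_x$. Given $\mathcal H$, the omitted information consists of independent fair signs $\epsilon_1,\dots,\epsilon_n$, and $\theta_k=\operatorname{sign}\sum_l\epsilon_l$.

The state $z(t_k)$ is $\mathcal H$-measurable because the policy does not anticipate. The product $\Pi_k$ is $\mathcal H$-measurable by (L2). Since $\mathbb E[\theta_k\mid\mathcal H]=0$, this term also contributes zero.

*Services.* The integral against $dM^S$ equals an $\mathcal H$-measurable variable plus $\frac12\sum_l\epsilon_l\gamma_l$. Here each $\gamma_l$ is $\mathcal H$-measurable and, by (L3), at least $c_0(B|V_x|T_x)^{-1/2}$. For $n\ge1$, symmetry and Khintchine's inequality give
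$$\mathbb E[\theta_k\epsilon_l\mid\mathcal H]=\frac1n\,\mathbb E\big[|\epsilon_1+\dots+\epsilon_n|\ \big|\ \mathcal H\big]\ge(2n)^{-1/2}.$$
The Poisson Chernoff bound gives $\mathbb P(n<|V_x|T_x)\le e^{-c_0B/4}$. Hence
$$\mathbb E\Big[\Pi_k\theta_k\int\langle\varphi_x,dM^S\rangle\Big]\ge\frac{c_0}{\sqrt{8B}}\big(1-2^Ke^{-c_0B/4}\big)\ge\frac{c_0}{4\sqrt B}$$
for large $B$. This term enters (10) with a minus sign.

*Drops and idle rings.* Let $\mu_i(t)\in[0,d+2]$ be the density of $t\mapsto\mathbb E[I_i(t)+U_i(t)]$. Since the path is independent of the network, this term contributes at most
$$2^k\,\mathbb E\int_0^\infty\sum_i|\varphi_{x_k}(s,i)|\,\mu_i(t_k+s)\,ds .$$
The time $t_0$ is independent of $(x_k,t_k-t_0)$. Averaging over it replaces $\mu_i(t_k+s)$ by $\mathbb E[I_i(T)+U_i(T)]/T$, with an error of at most $(d+2)\min\{1,(t_k-t_0+s)/T\}$. By dominated convergence and (L4), the upper limit of the contribution as $T\to\infty$ is at most $2^{k+1}\Gamma\delta(\pi)$.

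Substituting these four estimates into (9) gives
$$0\le2-\frac{Kc_0}{4\sqrt B}+2^{K+1}\Gamma\delta(\pi)\le-1+2^{K+1}\Gamma\delta(\pi).\qquad∎$$

### A.4 Ladders on BETHE and TORUS

**Lemma A.3.** *There are absolute constants $c_0,C>0$ such that, for all $B,K\ge1$, every sufficiently large BETHE or TORUS graph has a ladder with $K$ levels and $\Gamma\le e^{CK}$.*

*Proof for BETHE.* Measure heights from the leaves. Let $x$ be a non-root vertex of height $\ell\ge1$, and consider the principal submatrix of $L$ on the subtree of one child of $x$. By Perron–Frobenius, its lowest eigenvalue $\omega_\ell>0$ is simple and has a positive eigenvector. By symmetry, this eigenvector is a function $F_\ell$ of height. Normalize $F_\ell(0)=1$ and put $F_\ell(\ell)=0$.

The differences $\nabla_j=F_\ell(j)-F_\ell(j+1)$ satisfy
$$\nabla_0=\omega_\ell,\qquad\nabla_j=2\nabla_{j-1}+\omega_\ell F_\ell(j),\qquad\sum_{j<\ell}\nabla_j=1 .$$
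So $F_\ell$ decreases, and $2^j\omega_\ell\le\nabla_j\le(2^{j+1}-1)\omega_\ell$. Summing gives
$$2^{-\ell-1}\le\omega_\ell\le2^{1-\ell}.$$
In particular, $\omega_\ell\le\omega_{\ell-2}$ for $\ell\ge3$.

The ratios $q_j=\nabla_j/F_\ell(j)$ satisfy $q_0=\omega_\ell$ and $q_j=\omega_\ell+2q_{j-1}/(1-q_{j-1})$. This recursion is increasing in both $\omega_\ell$ and $q_{j-1}<1$. Since $F_\ell(j)=\prod_{l<j}(1-q_l)$, it follows that $F_\ell\ge F_{\ell-2}$ at heights up to $\ell-2$.

Let $f_x$ equal $F_\ell$ on the subtree of one child of $x$, equal $-F_\ell$ on the subtree of the other, and vanish elsewhere. The two contributions at $x$ cancel, so $Lf_x=\omega_\ell f_x$.

Take a tree of depth greater than $2K+2$. Let $X_k$ be the set of vertices of height $\ell=2(K-k)+2$, and for $x\in X_k$ set
$$\tau_k=T_x=B/\omega_\ell,\qquad\rho_x=2^{-\ell-1}|f_x|,\qquad\varphi_x(s)=2^{-\ell-1}B^{-1}e^{-s/\tau_k}f_x .$$
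The mass of $\rho_x$ is at most one, because $|f_x|\le1$ and its support has $2^{\ell+1}-2$ vertices.

Under $p_x^\pm$, choose uniformly one of the two grandchildren of $x$ on the side where $\pm f_x>0$. Independently, choose a delay that is zero with probability $\tau_{k+1}/\tau_k\le1$ and is otherwise exponential with mean $\tau_k$. Adding an independent exponential variable of mean $\tau_{k+1}$ to this delay gives an exponential variable of mean $\tau_k$. Also,
$$\nu_x(s)\pm L\varphi_x(s)=\tau_k^{-1}e^{-s/\tau_k}\,2^{-\ell}(\pm f_x)_+ .$$
So (L1) follows from $F_\ell\ge F_{\ell-2}$.

Let $V_x$ and $V'_x$ be the leaves on the positive and negative sides, paired arbitrarily. Then (L2) holds. We have $|V_x|T_x\ge4^{\ell-1}B$, and the difference in (L3) is at least $2^{-\ell}/(eB)$. Hence (L3) holds with $c_0=1/(2e)$.

Finally, $x_k$ is uniform on $X_k$, and $|X_k|\ge2^{-\ell-1}N$. The functions $f_x$, $x\in X_k$, have disjoint supports, and $\int|\varphi_x(s,i)|\,ds\le1$. This gives (L4) with $\Gamma=2^{2K+3}$.

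*Proof for TORUS.* We work on $\mathbb Z^2$ and then periodize. Fix a real Schwartz function $F(v)=\int\hat F(\xi)e^{\mathrm i\xi\cdot v}d\xi$ on $\mathbb R^2$, with $\hat F$ supported in $1\le|\xi|\le2$ and $\partial_1F(0)=1$. For $n\ge2$ and $r\ge0$, put
$$H_n(r,v)=\int\hat F(\xi)\,e^{\mathrm i\xi\cdot v-r\omega_n(\xi)}d\xi,\qquad\omega_n(\xi)=n^2\Big(4-2\cos\frac{\xi_1}n-2\cos\frac{\xi_2}n\Big).$$
On the annulus, $\omega_n\ge3/4$, and each derivative of $\omega_n$ is bounded uniformly in $n$. Integration by parts in $\xi$ therefore shows that $H_n$ and its partial derivatives of order at most two are bounded in absolute value by
$$Ce^{-r/2}(1+|v|)^{-4}, \tag{11}$$
uniformly in $n$.

We choose small absolute constants $\eta_1,\eta_2$ and then a large even integer $\Lambda$. Put $n_k=\Lambda^{K-k}$ and $\tau_k=2Bn_k^2$. Let $\chi_k$ be the probability law on $\mathbb Z^2$ proportional to $(1+|i|/n_k)^{-4}$. Let $\rho_K$ be the unit mass at the origin, and for $k<K$ define
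$$\rho_k=\chi_k*\rho_{k+1},\qquad\psi_k(s,i)=\frac{\eta_1}{\tau_k}H_{n_k}\Big(\frac{2s}{\tau_k},\frac i{n_k}\Big),\qquad\varphi_k=\psi_k*\rho_{k+1}.$$
The convolutions are spatial. Both $\psi_k$ and $\varphi_k$ solve the heat equation $\partial_s\varphi=-L\varphi/B$. Let each $X_k$ be a copy of the vertex set of the torus. Obtain $\rho_x$ and $\varphi_x$ by periodizing $\rho_k$ and $\varphi_k$ and translating them to $x$.

To prove (L1), put $q(s,i)=\tau_k^{-1}e^{-s/\tau_k}\chi_k(i)$. Since $L\psi_k=-B\partial_s\psi_k$, bound (11) lets us fix $\eta_1$ so that
$$|L\psi_k|\le q/4,\qquad\tau_k|\partial_sL\psi_k|\le q/4 .$$
Let $q^\pm=q\pm L\psi_k$. Define a law of displacements $i$ and delays $s$ by giving it an atom of mass $\tau_{k+1}q^\pm(0,i)$ at $s=0$ and the density $q^\pm+\tau_{k+1}\partial_sq^\pm$ on $s>0$. This measure is nonnegative because $\tau_{k+1}\le\tau_k/4$. It has mass one because $\sum_iL\psi_k(s,i)=0$ and the atom cancels the integral of the derivative. Its convolution in time with the exponential density of mean $\tau_{k+1}$ is exactly $q^\pm$. Take $p_x^\pm$ to be this law, translated by $x$ and projected to the torus. Convolving in space with $\rho_{k+1}$ gives (L1) with equality.

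To prove (L3), note that $\partial_{v_1}H_n$ is uniformly Lipschitz and equals $1$ at $(0,0)$. The law $\rho_{k+1}$ has mean displacement at most $Cn_k/\Lambda$. For $s\le\eta_2\tau_k$ and $|i|\le\eta_2n_k$, we therefore have
$$\varphi_k(s,i+e_1)-\varphi_k(s,i)\ge\frac{\eta_1}{\tau_kn_k}\Big(1-C\eta_2-\frac C\Lambda\Big)\ge\frac{3\eta_1}{4\tau_kn_k},$$
by the choice of $\eta_2$ and $\Lambda$. The function $\sup_s|\varphi_k(s,\cdot)|$ is summable. So on a sufficiently large torus, these differences remain at least $\eta_1/(2\tau_kn_k)$ after periodization.

At level $k$, tile a fixed fundamental square of the torus, starting from its corner, by squares of side $2n_{k+1}$. Discard incomplete squares. For each $x$, select a square all of whose points are within distance $6n_{k+1}$ of $x$. We take $\Lambda\ge6/\eta_2$, so this distance is at most $\eta_2n_k$. Let $V_x$ and $V'_x$ be the right and left halves of the square, with $i'=i-n_{k+1}e_1$, and let $T_x=\eta_2\tau_k$.

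Since $\Lambda$ is even, (L2) holds. Moreover,
$$\varphi_x(s,i)-\varphi_x(s,i')\ge\frac{\eta_1}{2\Lambda\tau_k},\qquad|V_x|T_x=\frac{\eta_2\tau_k^2}{B\Lambda^2}\ge\eta_2B .$$
This gives (L3) with $c_0=\min\{\eta_2,\ \eta_1\sqrt{\eta_2}/(2\Lambda^2)\}$.

Finally, each $x_k$ is uniform on the torus, and (11) gives $\int\|\varphi_k(s)\|_1ds\le Cn_k^2$. So (L4) holds with $\Gamma=C\Lambda^{2K}$. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

All five families have degrees at most four, so (2) holds with $d=4$.

**Lower bounds.** For TORUS and BETHE, Lemmas A.2 and A.3 give $\delta^*\ge e^{-C\sqrt B}$. For CCC, use Theorem 2.1(iii).

For the other two families, consider a path $v_{-\ell},\dots,v_\ell$ of distinct vertices of degree two. Set $\varphi(v_j)=15\ell^{-3}(\ell-|j|)$, and set $\varphi=0$ elsewhere. Then
$$\tfrac12\|\varphi\|_2^2\ge75\ell^{-3},\qquad\|L\varphi\|_1=60\ell^{-3},\qquad\|\varphi\|_1=15/\ell,\qquad e^{\varphi_i}-1\le C\ell^{-2}.$$
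By Lemma A.1, the expected number of idle rings on the path by time $T$ is at least $cT\ell^{-1}e^{-15B/\ell}-C\ell^2$. Each vertex lies on at most $2\ell+1$ such paths. If a fraction $p$ of the vertices are centres of such paths, then
$$\delta^*\ge c\,p\,\ell^{-2}e^{-15B/\ell}. \tag{12}$$

On CYC-1D, take $\ell=B$ and $p=1$.

CM converges locally in probability to a Galton–Watson tree [19]. Its root has degree two or three with equal probability. Every other vertex independently has degree two with probability $2/5$ and degree three otherwise. Hence $p\to\frac12(2/5)^{2\ell}$ in probability. Taking $\ell=\lceil\sqrt B\rceil$ in (12) gives $\delta^*\ge e^{-C\sqrt B}$ with probability tending to one.

**Upper bound for CYC-1D.** This is Theorem 2.1(iii).

**Upper bounds for TORUS and BETHE.** We claim that $g_\varepsilon(i)\le C\log(2/\varepsilon)$ for all $i$, once $N$ is large in terms of $\varepsilon$. On TORUS, Fourier diagonalization shows that $g_\varepsilon(i)$ converges to
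$$\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\xi}{4\varepsilon+4-2\cos\xi_1-2\cos\xi_2}\le C\log(2/\varepsilon).$$

On BETHE, let $\ell=\lceil\log_2(2/\varepsilon)\rceil$. If $i$ has height below $\ell$, first send a unit flow up to its ancestor of height $\ell$. From that ancestor, or from $i$ itself otherwise, split the flow evenly down to the leaves and into the ground. The energy is at most $2\ell+2(1+2^{-\ell}/\varepsilon)\le C\ell$. This proves the claim.

Theorem 2.1(i) with $\varepsilon=e^{-\sqrt B}$ now gives $\delta(\mathrm{LIN})\le Ce^{-c\sqrt B}$.

**Upper bounds for CCC and CM.** If $P$ is the transition matrix of simple random walk, then
$$g_\varepsilon(i)=\frac1{d_i}\sum_{s\ge0}(1+\varepsilon)^{-s-1}P^s(i,i).$$
For fixed $\varepsilon$, this is a bounded continuous function of the rooted graph in the local topology. On an infinite graph, it is at most the effective resistance $R=d_i^{-1}\sum_sP^s(i,i)$ from the root to infinity. Take $\varepsilon=e^{-B}$ in Theorem 2.1(i). Along a locally convergent sequence we obtain
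$$\delta(\mathrm{LIN})\le Ce^{-B}+C\,\mathbb E\,e^{-cB/R}+o(1), \tag{13}$$
where $R$ refers to the limit graph. For CM, the error tends to zero in probability.

The local limit of CCC is the Cayley graph of the lamplighter group $\mathbb Z_2\wr\mathbb Z$, whose generators move the position or flip the current bit. This group has exponential growth. By Varopoulos's theorem, every Cayley graph of at least cubic growth is transient [17]. So $R$ is a finite constant, and (13) gives $\delta(\mathrm{LIN})\le Ce^{-cB}$ for large $N$.

In the local limit of CM, send a unit flow out of the root along one edge, and split it evenly at each later vertex of degree three. This gives
$$R\le\sum_{k\ge0}4^{-k}\sum_{l=1}^{2^k}\ell_{k,l},$$
where each segment length satisfies $\mathbb P(\ell_{k,l}>n)=(2/5)^n$. The weights sum to two, so Jensen's inequality gives $\mathbb E\,e^{R/4}\le\mathbb E\,e^{\ell_{0,1}/2}<\infty$. Therefore
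$$\mathbb E\,e^{-cB/R}\le e^{-c\sqrt B}+\mathbb P(R>\sqrt B)\le Ce^{-c'\sqrt B},$$
and (13) gives the bound for CM.

Enlarging $B_0$ and decreasing $c$ absorbs the constant prefactors of the exponentials. This proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** With the constants of Theorem 3.1, choose an integer $M\ge\max\{1,(C/c)^2\}$. In each row of the table, the upper bound at buffer size $MB$ is then at most the lower bound at buffer size $B$. Take $N$ large enough for both buffer sizes. ∎
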